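# Optimal Row Weight for a Channel Code Constructed from an Arbitrary Source Code with Decoder Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muramatsu and Miyake obtain a channel code from any source code with decoder side information by applying a function $B$ to the reproduced source vector. This paper determines, including the leading constant, how sparse $B$ can be when it is a binary matrix. The answer is for the worst case over general binary-input channels and source codes. Let $\rho\in(0,1)$ be the rate limit of their construction, let $p<1/2$ have binary entropy $\rho$, and let $\kappa\equiv1/\log_2[(1-2p)^{-2}]$. With their stochastic encoder, a fixed positive rate below $\rho$, and a source code with error probability at most $2^{-L_n}$, where $1\le L_n=o(n)$, the optimal row weight is $(\kappa+o(1))\log_2(n/L_n)$. With an arbitrary encoder and rate $\rho-\varepsilon$, it is $(\kappa+o(1))\log_2(1/\varepsilon)$ as $\varepsilon\to0$, for all sufficiently large block lengths $n$. Below these weights, the error probability tends to one for an example that we construct.

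## I. Introduction

In source coding with decoder side information, an encoder sends $A\mathbf x$, and a decoder reproduces $\mathbf x$ from $A\mathbf x$ and a correlated observation $\mathbf y$. Muramatsu and Miyake [1] showed that any such code yields a channel code. The two terminals share a value $\mathbf c$ and a function $B$. To send a message $\mathbf m$, the encoder draws $\mathbf x$ from the source distribution subject to $A\mathbf x=\mathbf c$ and $B\mathbf x=\mathbf m$. The decoder reproduces $\mathbf x$ and outputs $B\mathbf x$. Every rate below $\rho\equiv\underline H(\mathbf X)-r$ is available, where $r$ is the rate of the source code.

The map $B$ is the only operation added to the source decoder, and [1] allows it to be a sparse matrix. This paper asks how few reproduced symbols each message bit can depend on, when the source code is not under our control.

The main result is the exact first-order answer for a binary input alphabet and $0<\rho<1$. In the table, $\kappa$ is the constant in the abstract, and the weights are those needed in the worst case.

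| Encoder | Rate | Error of source code | Optimal row weight |
|---|---|---|---|
| stochastic encoder of [1] | fixed in $(0,\rho)$ | arbitrary | $(\kappa+o(1))\log n$ |
| stochastic encoder of [1] | fixed in $(0,\rho)$ | $\le2^{-L_n}$, $1\le L_n=o(n)$ | $(\kappa+o(1))\log(n/L_n)$ |
| arbitrary | $\rho-\varepsilon$ | arbitrary | $(\kappa+o(1))\log(1/\varepsilon)$ |

The lower bounds hold even for the average row weight, and even when $B$ and $\mathbf c$ are chosen with full knowledge of the channel and the source code. The upper bounds hold for every row.

Bounds on row weight go back to Gallager [4]. He and Sason and Urbanke [5] showed that a linear code within $\varepsilon$ of the capacity of a binary symmetric channel with crossover probability $p$ needs parity checks of average weight about $\kappa\log(1/\varepsilon)$. These results concern a linear code and a memoryless channel.

For an arbitrary distribution, sparse matrices have been studied as hash functions. Logarithmic row weight suffices at a fixed rate [2], [3], [6], [7]. The closest work is that of Bogdanov and Guo [6], who determined, up to a constant factor and for a wide range of parameters, the sparsity needed to extract nearly uniform bits. Their lower bound also covers nonlinear maps, but the map is chosen before the source. Hash functions with linear-size circuits exist [8], although their output bits depend on many inputs.

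In contrast, we identify the constant and allow the matrix to depend on the source code. We also go below logarithmic weight by giving up uniformity and asking only that no message receive much less than its share of probability. In particular, we show that *every* set of $2^{n\rho}$ binary vectors is mapped *onto* $\mathrm{GF}(2)^{\lfloor n(\rho-\varepsilon)\rfloor}$ by a matrix of row weight $(\kappa+o(1))\log(1/\varepsilon)$, and that a Hamming ball needs this weight. The case of row weight one is the Sauer–Shelah lemma [9], which guarantees only about $pn$ rows.

Section II reviews the construction of [1], and Section III states the coding theorems. Section IV states the underlying results on sparse matrices. Proofs are collected in Section V, and two facts of a known type are proved in the Appendix.

## II. Review of Channel Code

Let $\mathcal X\equiv\mathrm{GF}(2)$, let $\log$ have base 2, and let $|\mathbf x|$ be the Hamming weight. The *density* of a subset of $\mathcal X^n$ is its size divided by $2^n$. We write $H_\infty(P)\equiv-\log\max_{\mathbf x}P(\mathbf x)$. With $h$ the binary entropy function and $0<\rho<1$, define
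$$p(\rho)\equiv h^{-1}(\rho)\in(0,1/2),\qquad \theta(\rho)\equiv1-2p(\rho),\qquad \kappa(\rho)\equiv\frac1{\log(1/\theta(\rho)^2)}.$$
We omit the argument when it is $\rho$.

A *system* consists of the following three objects.

- A general source $\mathbf X=\{\mu_{X^n}\}$ on $\mathcal X^n$.
- A general channel $\{\mu_{Y^n|X^n}\}$ with arbitrary output alphabets.
- For each $n$, a source code $(A,\mathbf x_A)$, with error probability $\mathrm{Error}(A)\equiv\Pr[\mathbf x_A(AX^n|Y^n)\ne X^n]$.

The *margin* of the system is $\underline H(\mathbf X)-r$. Here $r\equiv\limsup_n\frac1n\log|\mathrm{Im}A|$, and the spectral inf-entropy rate $\underline H(\mathbf X)$ is the supremum of all $H$ such that $\Pr[\mu_{X^n}(X^n)>2^{-nH}]\to0$.

Let $B$ be an $l\times n$ matrix and let $\mathbf c\in\mathrm{Im}A$. Put
$$\mathcal C_A(\mathbf c)\equiv\{\mathbf x:A\mathbf x=\mathbf c\},\qquad \mathcal C_B(\mathbf m)\equiv\{\mathbf x:B\mathbf x=\mathbf m\},$$
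and let $\mathcal C_{AB}(\mathbf c,\mathbf m)$ be their intersection. The message is uniform on $\mathcal X^l$, and the channel decoder is
$$\psi(\mathbf y)\equiv B\mathbf x_A(\mathbf c|\mathbf y).\tag{1}$$
The *stochastic encoder* draws the channel input from $\mu_{X^n}$ conditioned on $\mathcal C_{AB}(\mathbf c,\mathbf m)$. An error is declared if this set has probability zero. The error probability of this code is denoted by $\mathrm{Error}(A,B,\mathbf c)$.

Theorem 1 of [1] states that, at a fixed rate below the margin, an ensemble with the balanced-coloring property contains a function $B$ such that
$$\mathrm{Error}(A,B,\mathbf c)\le\mathrm{Error}(A)+\delta\tag{2}$$
for some $\mathbf c$. This holds for any $\delta>0$ and all sufficiently large $n$.

## III. Row Weight of Channel Code

### A. Stochastic Encoder

We first keep the construction of [1] unchanged. The two theorems of this section are proved in Sections V-F and V-G.

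**Theorem 1.** *Let $0<R<\rho<1$, $0<\gamma<\kappa$, $l\equiv\lceil nR\rceil$, and $1\le L_n=o(n)$.*

*(a) Consider a system with margin at least $\rho$ and $\mathrm{Error}(A)\le2^{-L_n}$. For any $\delta>0$ and all sufficiently large $n$, there are $B$ and $\mathbf c$ satisfying (2) such that every row of $B$ has weight at most*
$$(\kappa+\gamma)\log(n/L_n).$$
*When $L_n\equiv1$, the assumption on $\mathrm{Error}(A)$ is unnecessary.*

*(b) There is a system with uniform $X^n$, margin $\rho$, and $\mathrm{Error}(A)\le2^{-L_n}$ for all large $n$, such that $\mathrm{Error}(A,B,\mathbf c)\to1$ uniformly over all $\mathbf c$ and all $B$ with average row weight at most*
$$(\kappa-\gamma)\log(n/L_n).$$

*Remark 1.* Take $L_n\equiv1$ and $\rho$ slightly greater than $R$ in part (b), and compare with (2). It follows that an ensemble of matrices with image $\mathcal X^l$ cannot have the balanced-coloring property if all its members have average row weight at most $(\kappa(R)-\gamma)\log n$. Part (b) also shows that no weaker condition on the ensemble can give (2) for all source codes with smaller weight.

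### B. Arbitrary Encoder

Next, we keep the decoder (1) and allow any encoder.

**Theorem 2.** *Let $0<\rho<1$ and $0<\gamma<\kappa$. There is $\varepsilon_0=\varepsilon_0(\rho,\gamma)>0$ such that the following hold for $0<\varepsilon<\varepsilon_0$ and $l\equiv\lceil n(\rho-\varepsilon)\rceil$.*

*(a) Consider a system with margin at least $\rho$. For any $\delta>0$ and all sufficiently large $n$, there are a deterministic encoder, a value $\mathbf c$, and a matrix $B$ with row weights at most*
$$(\kappa+\gamma)\log(1/\varepsilon)$$
*such that every message has error probability at most $(1+\delta)\mathrm{Error}(A)$. There is also a pair $(B,\mathbf c)$ with the same bound on row weights such that $\mathrm{Error}(A,B,\mathbf c)\le2^{\varepsilon n}\mathrm{Error}(A)$.*

*(b) For the systems constructed for Theorem 1(b), the average error probability of the decoder (1) tends to one, uniformly over all encoders, all $\mathbf c$, and all $B$ with average row weight at most*
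$$(\kappa-\gamma)\log(1/\varepsilon).$$

*Remark 2.* The channel used for the lower bounds has at most $2^{n\rho}+1$ outputs. When $L_n\to\infty$, its capacity is therefore exactly $\rho$, so the obstruction is not caused by a wasteful source code. This channel has memory, and we do not claim the lower bounds for each individual memoryless channel or for nonlinear $B$. The upper bounds assert existence, and do not bound the cost of finding $B$ or of encoding.

*Remark 3.* Matrices with optimal row weight must have heavy columns if every message is to be decodable. For the same systems, suppose that $B$ has row weights at most $w$ and column weights at most $v$, and that the maximal error probability is less than one. We show in Section V-G that
$$v\ge\frac{(\rho-\varepsilon)\theta^w}{\varepsilon w}.\tag{3}$$
For $w=(\kappa+o(1))\log(1/\varepsilon)$, this gives $v\ge\varepsilon^{-1/2+o(1)}$. Thus regular low-density matrices cannot attain Theorem 2(a) when $\gamma$ and $\varepsilon$ are small.

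## IV. One-Sided Coloring

### A. Upper and Lower Bounds

A balanced coloring gives most sets $\mathcal C_B(\mathbf m)$ probability close to $2^{-l}$. We ask instead for probability at least $2^{-l-\Delta}$, for every $\mathbf m$.

**Theorem 3.** *Let $\rho,\xi\in(0,1)$ and $\gamma>0$. There are $\varepsilon_1>0$ and $n_1$ with the following property. Suppose that*
$$n\ge n_1,\qquad n^\xi\le\Delta\le\varepsilon_1n,\qquad l\ge\xi n,$$
*and that a distribution $P$ on $\mathcal X^n$ satisfies $H_\infty(P)\ge\max\{n\rho,\,l+\Delta\}$. Then there is an $l\times n$ matrix $B$ with row weights at most $(\kappa+\gamma)\log(n/\Delta)$ such that*
$$P(\mathcal C_B(\mathbf m))\ge2^{-l-\Delta}\quad\text{for all }\mathbf m\in\mathcal X^l.$$

The statement about sets in the Introduction is the case where $P$ is uniform on the set and $\Delta=\varepsilon n$. The next theorem gives the matching lower bound, with no assumption on column weights.

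**Theorem 4.** *Let $Z$ consist of $n$ independent Bernoulli($p$) bits. Let $B$ be an $l\times n$ matrix with average row weight at most $w$, and let $0<\lambda\le1$. The fraction $a$ of vectors $\mathbf m\in\mathcal X^l$ with $\Pr[BZ=\mathbf m]\ge\lambda2^{-l}$ satisfies*
$$a\le\frac1\lambda\exp\left(-\frac{l\,\theta^{2w}}{4e(2w+1)}\right).\tag{4}$$

### B. Construction of Matrix

The matrix in Theorem 3 has the form
$$B\mathbf x=B'\mathbf x+G\mathbf x_I,\tag{5}$$
where $I$ is a small set of coordinates, called *seeds*. The map $B'$ accounts for almost all the row weight, but it may reach only an exponentially small fraction of the messages. The second term makes every message reachable. A similar form appears in [6, Theorem 3] with an external uniform seed. Here the seeds must be found inside the source.

The first lemma provides $B'$. Define
$$\Gamma(P,B)\equiv2^l\sum_{\mathbf m}P(\mathcal C_B(\mathbf m))^2.$$

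**Lemma 1.** *Let $\rho,\xi\in(0,1)$ and $\theta^2<\tau<1$. There are constants $w_0,c_0>0$ with the following property. For all sufficiently large $n$, all $l\in[\xi n,n]$, and all integers $w\ge w_0$, there is a random $l\times n$ matrix $\mathsf B$ with row weights at most $w+w_0$ such that*
$$E[\Gamma(P,\mathsf B)]\le e^{n\tau^w}+2^{-c_0n}+n2^{l-H_\infty(P)}$$
*for every $P$ with $H_\infty(P)\ge n\rho$.*

The second lemma provides $I$. It is a version for distributions of the soft Sauer–Perles–Shelah lemma of Ordentlich and Shayevitz [10], and its proof uses the same shifting argument.

**Lemma 2.** *Let $0<\rho<1$ and let $n$ be sufficiently large. If $H_\infty(P)\ge n\rho$ and $s\le pn/4$, there is a set $I$ of $s$ coordinates such that*
$$P(\mathbf x_I=\mathbf u)\ge\tfrac12(p/4)^s\quad\text{for all }\mathbf u\in\mathcal X^s.$$

The third lemma provides $G$. We say that a $j\times s$ matrix $G$ *completes* a set $\mathcal H\subset\mathcal X^s\times\mathcal X^j$ if
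$$\{\mathbf z+G\mathbf u:(\mathbf u,\mathbf z)\in\mathcal H\}=\mathcal X^j.$$

**Lemma 3.** *For every sufficiently large integer $d$ there is an integer $g=O(\sqrt{\log d})$ with the following property. Let $\sigma\equiv g2^g$, let $K$ be a positive integer, and let $l\le Kd$. Every set $\mathcal H\subset\mathcal X^{4K\sigma}\times\mathcal X^l$ of density at least $2^{-K}$ is completed by a matrix with row weights at most $g$.*

## V. Proofs

We write $\mu$ for $\mu_{X^n}$. Lemmas 4 and 5 are in the Appendix.

### A. Proof of Lemma 1

We first construct a fixed $l\times n$ matrix $B_0$ of bounded row weight such that
$$|B_0\mathbf z|\ge2|\mathbf z|\quad\text{whenever }|\mathbf z|\le t_0n,\tag{6}$$
where $t_0>0$ is a constant. This is the usual expander argument [13].

Let $b\equiv\lceil9/\xi\rceil$. Take eight independent random orderings of the coordinates, and cut each into $\lceil n/b\rceil$ groups of size at most $b$. For large $n$ there are at most $l$ groups. The rows of $B_0$ are their indicator vectors, together with zero rows.

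For a set of $k\le n/2$ coordinates, expose its $8k$ placements one by one. Each falls into a group already hit with probability at most $2bk/n$. If this happens at most $3k$ times, at least $2k$ groups are hit exactly once. Hence the probability that (6) fails at weight $k$ is at most
$$\binom nk2^{8k}\left(\frac{2bk}n\right)^{3k}\le\left[2^{11}eb^3(k/n)^2\right]^k\le4^{-k}$$
for $1\le k\le t_0n$ and small $t_0$. These probabilities sum to less than one, so $B_0$ exists. We also require $t_0\le1/4$ and $t_0\ln(e/t_0)\le\xi/4$.

Let $\mathsf B\equiv B_0+\mathsf B_1$, where $\mathsf B_1$ has independent rows. Each row is a sum of $w$ or $w+1$ independent uniformly chosen unit vectors, and a fair coin decides the number.

Let $\mathbf z$ have weight $k=tn$, and put $y\equiv1-2t$. The bits of $\mathsf B_1\mathbf z$ are independent, and each equals one with probability
$$\alpha\equiv\frac{1-\beta}2,\qquad\text{where }\beta\equiv y^w\,\frac{1+y}2.$$
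Therefore
$$\Pr[\mathsf B\mathbf z=\mathbf 0]=\alpha^{|B_0\mathbf z|}(1-\alpha)^{l-|B_0\mathbf z|}\le2^{-l}e^{n|\beta|}.\tag{7}$$
The quantity $E[\Gamma(P,\mathsf B)]$ is the average of $2^l\Pr[\mathsf B\mathbf z=\mathbf 0]$ over the sum $\mathbf z$ of two independent samples from $P$. We consider three ranges.

*Range 1: $|y|\le\tau$.* Here $|\beta|\le\tau^w$, so the contribution is at most $e^{n\tau^w}$.

*Range 2: $|y|>\tau$ and $t>t_0$.* By Lemma 4, this range has probability at most $2^{1-c_1n}$. We have $|\beta|\le(1-2t_0)^w$ if $y\ge0$, and $|\beta|\le|y|^w(1-|y|)\le1/w$ if $y<0$. Thus $|\beta|\le c_1/4$ when $w_0$ is large. By (7), the contribution is at most $2^{-c_1n/2}$ for large $n$.

*Range 3: $t\le t_0$.* Each $\mathbf z$ has probability at most $2^{-H_\infty(P)}$, and there are at most $n$ weights in this range. It suffices to show that
$$\binom nk\Pr[\mathsf B\mathbf z=\mathbf 0]\le1.\tag{8}$$
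This is clear for $k=0$. For $k\ge1$ we have
$$\tfrac14\min\{wt,1\}\le\tfrac12(1-e^{-2wt})\le\alpha\le\min\{(w+1)t,\tfrac12\}.$$
If $t\le1/[e(w+1)^2]$, then (6) and (7) bound the left side of (8) by
$$(e/t)^k\alpha^{2k}\le[e(w+1)^2t]^k\le1.$$
Otherwise, $\ln(e/t)\le\ln[e^2(w+1)^2]\le\xi w/4$ when $w_0$ is large. Together with the choice of $t_0$, this gives $t\ln(e/t)\le\frac\xi4\min\{wt,1\}\le\xi\alpha$. The left side of (8) is then at most $e^{\xi\alpha n}(1-\alpha)^l\le1$.

Every row of $\mathsf B$ has weight at most $w+1+b$. Taking $w_0\ge b+1$ and $c_0\equiv c_1/2$ completes the proof. ∎

### B. Proof of Lemma 2

To *shift* $P$ along coordinate $i$, consider each pair of vectors that differ only at $i$. Give the larger of their two masses to the vector with $x_i=0$, and the smaller to the other. This preserves $H_\infty(P)$.

For every $I$, a shift does not increase $\min_{\mathbf u}P(\mathbf x_I=\mathbf u)$. If $i\notin I$, the marginal on $I$ is unchanged. If $i\in I$, consider two patterns that differ only at $i$. The new probability of the pattern with $u_i=1$ is a sum of minima, so it is at most both old probabilities.

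Each nontrivial shift lowers the mean Hamming weight, and the masses have finitely many arrangements. We therefore reach a distribution $P^*$ that is non-increasing in every coordinate. Its least likely pattern on any $I$ is the all-one pattern.

Vectors of weight less than $pn/2$ have total $P^*$-mass at most $2^{n[h(p/2)-\rho]}\le1/2$. A uniformly random $s$-set lies in the support of any other vector with probability at least $[(pn/2-s)/n]^s\ge(p/4)^s$. Hence some $I$ satisfies $P^*(\mathbf x_I=\mathbf 1)\ge\frac12(p/4)^s$, and this $I$ works for $P$. ∎

### C. Proof of Lemma 3

Put
$$\eta\equiv\frac1{16(d+1)},\qquad t\equiv\lceil\log(2d/\eta)\rceil+5,\qquad g\equiv\lceil\sqrt{2t+2}\,\rceil.$$
For large $d$ we have $\sigma\le d$.

*One block.* Let $1\le j\le d$. We construct a random $j\times\sigma$ matrix, with row weights at most $g$, that completes any given $\mathcal G\subset\mathcal X^\sigma\times\mathcal X^j$ of density at least $\eta$ with probability at least $1/2$.

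Draw a uniform $t\times(\sigma+j)$ matrix with columns $\mathbf a_1,\dots,\mathbf a_\sigma,\mathbf b_1,\dots,\mathbf b_j$, and let $\mathcal V$ be its row space. By Lemma 5, $\mathcal G+\mathcal V$ is the whole space with probability at least $3/4$.

Divide the $\mathbf a_i$ into $g$ groups of size $2^g$. The $2^{g^2}$ sums formed by taking one column from each group are uniform and pairwise independent. By the Chebyshev inequality and the union bound, they fail to cover $\mathcal X^t$ with probability at most $2^{2t-g^2}\le1/4$.

When they cover $\mathcal X^t$, write $\mathbf b_k=\sum_iG_{ki}\mathbf a_i$ with $g$ non-zero coefficients for each $k$. Otherwise let $G$ be zero. In the first case, the surjective linear map $(\mathbf u,\mathbf z)\mapsto\mathbf z+G\mathbf u$ vanishes on $\mathcal V$. Thus $G$ completes $\mathcal G$ when both events occur. The distribution of $G$ does not depend on $\mathcal G$.

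*One step.* We remove blocks of coordinates from $\mathcal H$, choosing their lengths adaptively. Suppose that the current set $\mathcal H'\subset\mathcal X^{s'}\times\mathcal X^{l'}$ has density $\alpha>0$, where $s'\ge\sigma$ and $l'\ge1$. Put $d'\equiv\min\{d,l'\}$.

For $0\le j\le d'$, the *$j$-tail* of a point consists of the last $\sigma$ coordinates of its first component and the last $j$ coordinates of its second. The other coordinates form its *$j$-head*. The *fiber* of a head is the set of tails that extend it to a point of $\mathcal H'$. For a point of $\mathcal H'$, let $f_j$ be the density of the fiber of its $j$-head. Then $f_j\ge f_{j-1}/2$.

- *Case 1: at least half of the points have $f_{d'}\ge2\eta$.* Put $j\equiv d'$. The $j$-heads of these points form a set of density at least $\alpha/2$, and their fibers have density at least $\eta$.
- *Case 2: otherwise.* More than half of the points have a smallest index $j$ with $f_j<2\eta$. At least a fraction $1/[2(d+1)]$ of all points share the same such $j$. Their $j$-heads form a set of density at least $\alpha/[4(d+1)\eta]=4\alpha$. If $j\ge1$, their fibers have density at least $\eta$, by the minimality of $j$.

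In either case, averaging over the one-block construction gives a single $j\times\sigma$ matrix that completes the fibers of at least half of the selected heads. For $j=0$ this is automatic, since the fibers are non-empty. The heads whose fibers are completed form the next set. Its density is at least $\alpha/4$ in Case 1 and at least $2\alpha$ in Case 2.

*Termination.* Case 1 occurs at most $K$ times, and $l'=0$ once it has occurred $K$ times. The density starts at $2^{-K}$ or more and never exceeds one, so Case 2 occurs at most $3K$ times. Hence $l'$ reaches zero within $4K$ steps, and $4K\sigma$ seeds suffice.

Assemble the matrices of the steps into one matrix $G$. They occupy disjoint rows and columns, so its row weights are at most $g$. Given $\mathbf m\in\mathcal X^l$, start from any point of the last set and undo the steps. At each step, choose a tail that produces the corresponding block of $\mathbf m$. The result is a point $(\mathbf u,\mathbf z)\in\mathcal H$ with $\mathbf z+G\mathbf u=\mathbf m$. ∎

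### D. Proof of Theorem 3

By continuity, we can choose $\rho'\in(0,\rho)$, $\tau\in(\theta(\rho')^2,1)$, and $\omega\in(0,\xi)$ such that
$$\frac{1+\omega}{\log(1/\tau)}<\kappa+\gamma.\tag{9}$$
Put
$$N\equiv\frac n\Delta,\qquad d\equiv\lceil N^{1+\omega}\rceil,\qquad K\equiv\left\lceil\frac nd\right\rceil,\qquad w\equiv\left\lceil\frac{\log(2d)}{\log(1/\tau)}\right\rceil.$$
Take $g$ and $\sigma$ from Lemma 3, and let $s\equiv4K\sigma$. All estimates below hold when $\varepsilon_1$ is small and $n_1$ is large, depending only on $\rho$, $\xi$, and $\gamma$.

Since $1/\varepsilon_1\le N\le n^{1-\xi}$, we have $n/d\ge n^{\xi^2}/2$. Also $s/\Delta\le8\sigma N^{-\omega}$, which tends to zero as $N\to\infty$. Lemma 2 therefore gives a set $I$ of size $s$ with
$$P(\mathbf x_I=\mathbf u)\ge2^{1-\Delta}\quad\text{for all }\mathbf u.\tag{10}$$
Let $P_{\mathbf u}$ be $P$ conditioned on $\mathbf x_I=\mathbf u$. Then $H_\infty(P_{\mathbf u})\ge H_\infty(P)-\Delta\ge\max\{n\rho',l\}$. Lemma 1, applied with $\rho'$, gives a random matrix $\mathsf B$ such that
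$$E[\Gamma(P_{\mathbf u},\mathsf B)]\le e^{n/(2d)}+1+n\le2^{K-2}\quad\text{for all }\mathbf u.$$

Define
$$\mathcal H\equiv\{(\mathbf u,\mathbf z):P_{\mathbf u}(\mathcal C_{\mathsf B}(\mathbf z))\ge2^{-l-1}\}.$$
For each $\mathbf u$, the vectors $\mathbf z$ with $(\mathbf u,\mathbf z)\in\mathcal H$ carry at least half of the probability. By the Cauchy–Schwarz inequality, they have density at least $1/[4\Gamma(P_{\mathbf u},\mathsf B)]$. By the Jensen inequality, the expected density of $\mathcal H$ is at least $2^{-K}$.

Fix a realization $B'$ attaining this density. Let $G$ complete $\mathcal H$ as in Lemma 3, and define $B$ by (5). For every $\mathbf m$ there is $(\mathbf u,\mathbf z)\in\mathcal H$ with $\mathbf z+G\mathbf u=\mathbf m$. By (10),
$$P(\mathcal C_B(\mathbf m))\ge P(\mathbf x_I=\mathbf u)\,P_{\mathbf u}(\mathcal C_{B'}(\mathbf z))\ge2^{-l-\Delta}.$$
The row weights are at most
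$$w+w_0+g=\frac{(1+\omega)\log N}{\log(1/\tau)}+O(\sqrt{\log N})\le(\kappa+\gamma)\log N,$$
where the last inequality follows from (9). ∎

### E. Proof of Theorem 4

We use the following case of reverse hypercontractivity, due to Mossel, Oleszkiewicz, and Sen [11, Corollary 1.11]. Its use in converse proofs was developed in [12]. For $0<q<1$, let $Tf(\mathbf x)$ be the mean of $f$ after each coordinate of $\mathbf x$ is independently replaced, with probability $q$, by a fresh Bernoulli($p$) bit. Then every positive function $f$ satisfies
$$E[\ln Tf(Z)]\ge\frac1q\ln E[f(Z)^q].\tag{11}$$

We may assume that $a>0$. Define
$$f(\mathbf x)\equiv\min\left\{1,\frac{\lambda2^{-l}}{\Pr[BZ=B\mathbf x]}\right\}.$$
Then $E[f(Z)]\ge a\lambda$. Also $E[f(Z)\chi(BZ=\mathbf m)]\le2^{-l}$ for every $\mathbf m$, where $\chi$ is the indicator function.

Let $q\equiv1/(4w+2)$, and obtain $Z'$ from $Z$ by flipping each bit independently with probability $q$. By linearity, $BZ'$ is the sum of $BZ$ and a vector independent of $Z$. Hence we also have $E[f(Z)\chi(BZ'=\mathbf m)]\le2^{-l}$. It follows that
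$$E\big[\ln E[f(Z)\mid BZ']\big]\le-D,\tag{12}$$
where $D$ is the divergence, in nats, of the distribution of $BZ'$ from the uniform distribution.

We next bound the left side of (12) from below. Every transition probability from $Z_i$ to $Z'_i$ is at least $q$. Their joint distribution can thus be written as $q\,P_{Z_i}\times P_{Z'_i}+(1-q)\pi$, where $\pi$ has the same marginals. Consequently, we can generate $(Z,Z')$ by drawing $(Z'',Z')$ from $\pi^n$ and applying the replacements that define $T$ to $Z''$. This gives
$$E[f(Z)\mid BZ']=E[Tf(Z'')\mid BZ'].$$
Since $Z''$ is distributed as $Z$, the Jensen inequality, (11), and $f^q\ge f$ yield
$$E\big[\ln E[f(Z)\mid BZ']\big]\ge E[\ln Tf(Z'')]\ge\frac1q\ln(a\lambda).\tag{13}$$

The last step is Gallager's entropy bound [4]. If row $j$ has weight $w_j$, the $j$-th bit of $BZ'$ has bias $[\theta(1-2q)]^{w_j}$. Subadditivity of entropy, the Pinsker inequality, and convexity give
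$$D\ge\frac12\sum_j[\theta(1-2q)]^{2w_j}\ge\frac l2[\theta(1-2q)]^{2w}\ge\frac{l\,\theta^{2w}}{2e}.$$
Combining this with (12) and (13) proves (4). ∎

### F. Proof of Theorems 1(a) and 2(a)

Let $\mathrm{err}(\mathbf x)$ be the error probability of the source code given $X^n=\mathbf x$. Its mean under $\mu$ is $\mathrm{Error}(A)$. If a vector $\mathbf x\in\mathcal C_{AB}(\mathbf c,\mathbf m)$ is sent for $\mathbf m$, the decoder (1) fails with probability at most $\mathrm{err}(\mathbf x)$.

Fix $\nu>0$, and let $\mathcal T\equiv\{\mathbf x:\mu(\mathbf x)\le2^{-n[\underline H(\mathbf X)-\nu]}\}$. Then $\mu(\mathcal T)\to1$. For $\mathcal E\subset\mathcal T$, call $\mathbf c$ *heavy* if
$$\mu(\mathcal E\cap\mathcal C_A(\mathbf c))\ge2^{-n(r+2\nu)}.$$
For large $n$, the other values of $\mathbf c$ account for at most $2^{-n\nu}$ of the mass of $\mathcal E$. For heavy $\mathbf c$, let $P_{\mathbf c}$ be $\mu$ conditioned on $\mathcal E\cap\mathcal C_A(\mathbf c)$. Then
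$$H_\infty(P_{\mathbf c})\ge n(\rho-3\nu).\tag{14}$$

*A multiplicative bound.* Take $\mathcal E\equiv\mathcal T$ and draw $\mathbf c$ as $AX^n$. With probability $1-o(1)$, it is heavy and satisfies $\mu(\mathcal T\mid\mathcal C_A(\mathbf c))\ge1/2$. With probability at least $1/2$, the conditional mean of $\mathrm{err}$ on $\mathcal C_A(\mathbf c)$ is at most $2\,\mathrm{Error}(A)$. Fix $\mathbf c$ with all these properties.

Suppose that $B$ satisfies the conclusion of Theorem 3 for $P_{\mathbf c}$. Then $\mu(\mathcal C_B(\mathbf m)\mid\mathcal C_A(\mathbf c))\ge2^{-l-\Delta-1}$ for all $\mathbf m$. The output distribution of the stochastic encoder is therefore at most $2^{\Delta+1}\mu(\cdot\mid\mathcal C_A(\mathbf c))$, and
$$\mathrm{Error}(A,B,\mathbf c)\le2^{\Delta+2}\,\mathrm{Error}(A).\tag{15}$$

*Theorem 1(a).* Choose $\nu$ so that $\rho'\equiv\rho-3\nu$ satisfies $\rho'>R$ and $\kappa(\rho')<\kappa+\gamma/4$. Define $\zeta>0$ by $(1-\zeta)(\kappa+\gamma)=\kappa+\gamma/2$.

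First suppose that $L_n>n^\zeta$. Apply Theorem 3 with parameters $\rho'$, $\gamma/4$, and $\xi\equiv\min\{R,\zeta/2\}$, and with $\Delta\equiv L_n/2$. Its assumptions hold for large $n$ by (14). The row weights are at most
$$(\kappa+\gamma/2)\log(2n/L_n)\le(\kappa+\gamma)\log(n/L_n).$$
By (15), the error probability is at most $2^{2-L_n/2}\le\delta$.

Now suppose that $L_n\le n^\zeta$. Apply Lemma 1 with $\rho'$, with $\tau$ defined by $1/\log(1/\tau)=\kappa+\gamma/4$, and with $w\equiv\lceil(\kappa+\gamma/3)\log n\rceil$. The row weights are at most $(\kappa+\gamma/2)\log n\le(\kappa+\gamma)\log(n/L_n)$.

Since $n\tau^w\to0$, we have $E[\Gamma(P_{\mathbf c},\mathsf B)]\le1+o(1)$ uniformly over heavy $\mathbf c$, where $\mathcal E\equiv\mathcal T$. The image of $P_{\mathbf c}$ under $B$ is within variational distance $\sqrt{\Gamma(P_{\mathbf c},B)-1}$ of the uniform distribution. Moreover, with probability $1-o(1)$, we have $X^n\in\mathcal T$ and $AX^n$ is heavy. Hence, for some realization $B$, the pair $(AX^n,BX^n)$ is within distance $o(1)$ of $(AX^n,M)$, where $M$ is an independent uniform message.

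If $(\mathbf c,\mathbf m)$ were distributed as $(AX^n,BX^n)$, the encoder output would have distribution $\mu$, and the error probability would be at most $\mathrm{Error}(A)$. Thus the mean of $\mathrm{Error}(A,B,\mathbf c)$ over $\mathbf c$ is at most $\mathrm{Error}(A)+o(1)$. This case uses no assumption on $\mathrm{Error}(A)$.

*Theorem 2(a).* Fix $\rho'<\rho$ with $\kappa(\rho')\le\kappa+\gamma/4$. Use Theorem 3 with parameters $\rho'$, $\gamma/4$, and $\xi\equiv\rho/2$. Put $\nu\equiv\varepsilon/9$ and $\Delta\equiv\varepsilon n/3$. For small $\varepsilon$ and large $n$, (14) shows that the theorem applies to every heavy $\mathbf c$. The row weights are at most
$$(\kappa+\gamma/2)\log(3/\varepsilon)\le(\kappa+\gamma)\log(1/\varepsilon).$$
The statement about the stochastic encoder follows from (15).

For the deterministic encoder, take
$$\mathcal E\equiv\{\mathbf x\in\mathcal T:\mathrm{err}(\mathbf x)\le(1+\delta)\mathrm{Error}(A)\}.$$
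The Markov inequality gives $\mu(\mathcal E)\ge\delta/(1+\delta)-o(1)$, so a heavy $\mathbf c$ exists. By Theorem 3, the set $\mathcal E\cap\mathcal C_{AB}(\mathbf c,\mathbf m)$ is non-empty for every $\mathbf m$. The encoder sends a fixed element of this set. ∎

### G. Proof of Theorems 1(b) and 2(b), and of (3)

*The system.* It suffices to define the system for large $n$. Let $\mathcal S\equiv\{\mathbf x:|\mathbf x|\le pn\}$. We have $n^{-2}2^{n\rho}\le|\mathcal S|\le2^{n\rho}$. With $Z$ as in Theorem 4, we also have
$$\Pr[Z=\mathbf x]\ge2^{-n\rho}\quad\text{for all }\mathbf x\in\mathcal S.\tag{16}$$
By Lemma 5, there is a subspace $\mathcal V$ with $\mathcal S+\mathcal V=\mathcal X^n$ whose dimension $k$ satisfies
$$n(1-\rho)\le k\le n(1-\rho)+4\log n.$$
The lower bound here follows by counting. For each coset $\mathbf y$ of $\mathcal V$, fix a representative $\mathbf s(\mathbf y)\in\mathcal S$.

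Mark each vector of $\mathcal X^n$ independently with probability $2^{-L_n-2}$, and give each marked vector an independent uniform label in $\mathcal V$. With probability at least $3/4$, the marked vectors have density at most $2^{-L_n}$.

Let $l\equiv\lceil nR\rceil$ and put
$$Q\equiv2^{n-l-k-L_n-3}=2^{n(\rho-R)-o(n)}.$$
A non-empty set $\mathcal C_B(\mathbf m)$ contains, on average, at least $2Q$ marked vectors with any given label. By the Chernoff bound, it contains fewer than $Q$ with probability at most $e^{-Q/4}$. There are at most $2^{n^2+2n}$ triples $(B,\mathbf m,\mathbf c)$. We can therefore fix the marks and labels so that their density is at most $2^{-L_n}$ and all these counts are at least $Q$.

Let $X^n$ be uniform, and define the channel and the source code as follows.

- For unmarked $\mathbf x$, the channel outputs the coset $\mathbf y\equiv\mathbf x+\mathcal V$, and $A\mathbf x\equiv\mathbf x+\mathbf s(\mathbf y)\in\mathcal V$.
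- For marked $\mathbf x$, the channel outputs an erasure, and $A\mathbf x$ is the label of $\mathbf x$.
- The source decoder outputs $\mathbf c+\mathbf s(\mathbf y)$ on a coset $\mathbf y$, and $\mathbf c$ on an erasure.

Every unmarked vector is reproduced correctly, so $\mathrm{Error}(A)\le2^{-L_n}$. Since $\mathrm{Im}A=\mathcal V$, the margin is $\rho$.

*Theorem 1(b).* The stochastic encoder draws uniformly from $\mathcal C_{AB}(\mathbf c,\mathbf m)$. If this set is non-empty, it contains at least $Q$ marked vectors. Its unmarked vectors lie in $\mathbf c+\mathcal S$, so by (16) there are at most $2^{n\rho}\Pr[BZ=\mathbf m+B\mathbf c]$ of them.

Put $\lambda\equiv2^{-L_n-3}n^{-5}$. If $\Pr[BZ=\mathbf m+B\mathbf c]<\lambda2^{-l}$, the encoder sends an unmarked vector with probability at most $2^{n\rho-l}\lambda/Q\le1/n$. On an erasure, the decoder always outputs the same message. With $a$ as in Theorem 4, we obtain
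$$1-\mathrm{Error}(A,B,\mathbf c)\le a+\frac1n+2^{-l}.$$

For $w\equiv(\kappa-\gamma)\log(n/L_n)$, we have $\theta^{2w}=(L_n/n)^{1-\gamma/\kappa}$. Thus, for large $n$,
$$\frac{l\,\theta^{2w}}{4e(2w+1)}\ge L_n\left(\frac n{L_n}\right)^{\gamma/(2\kappa)}.$$
The right side grows faster than $L_n$ and is at least $n^{\gamma/(2\kappa)}$. Since $\ln(1/\lambda)=O(L_n+\log n)$, (4) gives $a\to0$ uniformly.

*Theorem 2(b).* Now let $l\equiv\lceil n(\rho-\varepsilon)\rceil$. The decoder (1) always outputs an element of $B\mathbf c+B\mathcal S$. For any encoder, the probability of correct decoding is thus at most $|B\mathcal S|/2^l$.

By (16), every $\mathbf m\in B\mathcal S$ satisfies $\Pr[BZ=\mathbf m]\ge2^{-\varepsilon n}2^{-l}$. Theorem 4, with $\lambda\equiv2^{-\varepsilon n}$ and $w\equiv(\kappa-\gamma)\log(1/\varepsilon)$, gives
$$\frac{|B\mathcal S|}{2^l}\le\exp\left(-n\left[\frac{(\rho-\varepsilon)\,\varepsilon^{1-\gamma/\kappa}}{4e(2w+1)}-\varepsilon\ln2\right]\right).$$
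The expression in brackets is positive for all sufficiently small $\varepsilon$.

*Inequality (3).* If the maximal error probability is less than one, then $B\mathcal S=\mathcal X^l$. By (16), every value of $BZ$ has probability at least $2^{-n\rho}$.

Greedily select $J\ge l/(wv)$ rows with disjoint supports. The corresponding bits of $BZ$ are independent, and they all equal one with probability at most $2^{-J}(1-\theta^w)^J$. This event contains $2^{l-J}$ values of $BZ$. Hence $2^{l-n\rho}\le e^{-J\theta^w}$, which gives $J\theta^w\le\varepsilon n$ and proves (3). ∎

## Appendix

### A. Distance Between Independent Samples

Sharp bounds on the distance distribution of a large set are given in [14]. We need only the following weak form for distributions, and include a proof.

**Lemma 4.** *Let $0<\rho<1$ and $\tau>\theta^2$. There is $c_1>0$ such that any independent $X,X'\in\mathcal X^n$, each with min-entropy at least $n\rho$, satisfy*
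$$\Pr\left[\,\left|1-\frac{2|X+X'|}n\right|>\tau\right]\le2^{1-c_1n}.$$

*Proof.* Identify $\mathbf x$ with the unit vector $n^{-1/2}((-1)^{x_i})_i$, so that $\langle\mathbf x,\mathbf x'\rangle=1-2|\mathbf x+\mathbf x'|/n$. The function
$$h\left(\frac{1-\sqrt y}2\right)=1-\frac1{\ln2}\sum_{j\ge1}\frac{y^j}{2j(2j-1)}$$
is concave and decreasing on $[0,1]$. By subadditivity of entropy, any random $U\in\mathcal X^n$ and any random variable $W$ therefore satisfy
$$H(U|W)\ge n\rho'\quad\Longrightarrow\quad E\big[\|E[U|W]\|^2\big]\le\theta(\rho')^2.\tag{17}$$

Choose an integer $k$ and $c_1\in(0,\rho/k)$ such that $\theta'\equiv\theta(\rho-kc_1)$ satisfies $\theta'^2+1/k<\tau$. Suppose that the event $\langle X,X'\rangle>\tau$ has probability greater than $2^{-c_1n}$. Let $(U,V)$ be distributed as $(X,X')$ conditioned on this event. Its divergence from $P_X\times P_{X'}$ is at most $c_1n$.

Let $V_1,\dots,V_k$ be conditionally independent copies of $V$ given $U$, and let $\overline V$ be their mean. By the chain rule, the divergence of $(U,V_1,\dots,V_k)$ from $P_X\times P_{X'}^k$ is at most $kc_1n$. Using the chain rule again and the inequality $H(P')\ge H_\infty(P)-D(P'\|P)$, we obtain
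$$H(U|V_1,\dots,V_k)\ge n(\rho-kc_1),\qquad H(V|U)\ge n(\rho-c_1).$$
By (17), the second bound gives $E[\|\overline V\|^2]\le\theta'^2+1/k$. The first bound and the Cauchy–Schwarz inequality then give
$$\tau<E\big[\langle E[U|V_1,\dots,V_k],\overline V\rangle\big]\le\theta'\sqrt{\theta'^2+1/k}<\tau,$$
which is a contradiction. Replacing $X'$ by its complement bounds the other tail. ∎

### B. Covering by a Random Subspace

The squaring argument below is standard for linear covering codes and linear hashing [15], [16].

**Lemma 5.** *Let $\mathcal G\subset\mathcal X^N$ have density at least $\eta>0$. Let $\mathcal V$ be spanned by $t\ge\log(N/\eta)+5$ independent uniform vectors. Then $\mathcal G+\mathcal V=\mathcal X^N$ with probability at least $3/4$.*

*Proof.* Put $t_2\equiv\lceil\log N\rceil$ and $t_1\equiv t-t_2$. Let $u_j$ be the density of the set left uncovered when the first $t_1+j$ vectors are used. The $2^{t_1}-1$ nontrivial combinations of the first $t_1$ vectors are uniform and pairwise independent. The Chebyshev inequality gives
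$$E[u_0]\le\frac1{\eta(2^{t_1}-1)}\le\frac1{15}.$$
Each further vector intersects the uncovered set with a uniform translate of itself, so the conditional mean of $u_{j+1}$ is $u_j^2$. By the Jensen inequality, $E[u_j^{1/2^j}]$ is non-increasing in $j$.

If $u_{t_2}>0$, then $u_{t_2}\ge2^{-N}$, and so $u_{t_2}^{1/2^{t_2}}\ge1/2$. By the Markov inequality, this has probability at most $2/15$. ∎
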